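# Kolmogorov Extension Without a Rank Constraint: Low-Rank PMFs Nearly Maximize Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A joint probability mass function (PMF) of low nonnegative tensor rank can be identified from low-dimensional marginals, provided that its only competitors are other low-rank PMFs. What if no competitor is excluded? Does the low-rank completion contain structure that the marginals do not force? This paper shows that it contains almost none, once the marginals reach an order that depends only on the rank. Every PMF of rank at most $F$ is within $C_Fd^{-c_F}$, in Kullback–Leibler divergence, of the maximum-entropy extension of its $d$-dimensional marginals whenever $d\ge4\cdot3^{F-1}$. The bound is independent of the number $N$ of variables and of their alphabets, and it needs no genericity, separation or positivity. The order is optimal within a factor of six: for $d<2\cdot3^{F-2}$ the error can grow as a power of $N$. For vanishing error per variable, the threshold is exactly $d=2F-1$. Generic models need far less. For any fixed rank, triples give total error $O(\log^2N)$, and eight-dimensional marginals give total error tending to zero.

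## I. Introduction

In recommender systems, surveys and neural recordings, the joint PMF of all variables is out of reach, while marginals of a few variables can be estimated well. Many joint PMFs share those marginals, so inference requires a rule for choosing one. Two rules are widely used.

The first is *low rank*. Kargas, Sidiropoulos and Fu [1] proved that a generic naive Bayes model with $F$ latent states is identified by its three-dimensional marginals for $F$ up to order $N^2$, and they likened this to Kolmogorov's extension theorem. Later work treats pairs [2], partial collections of triples [3], and uniqueness and learning without genericity [4]–[6]. These results compare a low-rank PMF only with other low-rank PMFs. Kolmogorov's theorem places no such restriction on the competitors.

The second rule is *maximum entropy* [7], [8]. It considers every PMF with the given marginals and selects the most random one. Its error is the total connected information above the observed order [9], [10]. A hidden common cause typically creates interactions of all orders, and is a standard reason for this rule to fail [10], [11].

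One might therefore expect the two rules to disagree badly. That would matter, because a main aim of [1] was to estimate a joint PMF without building in a structural bias. Little seems to be known about the question. Johndrow, Bhattacharya and Dunson [12] study the opposite direction, bounding the rank of sparse log-linear models. In our direction, the best general bound we know has order $(N/d)\log F$. It follows from the short-memory argument of Sharan et al. [13], or from (3) below, and it is linear in $N$ for every fixed $d$. We show that the dependence on $N$ can be removed altogether.

**Contributions.**

- We prove an extension theorem for *every* low-rank PMF. Maximum entropy recovers it to any prescribed accuracy from marginals whose order does not depend on $N$ or the alphabets. Thus latent class models are uniformly close to log-linear models of bounded interaction order.
- We locate two thresholds. The worst-case error becomes sublinear in $N$ at order exactly $2F-1$, and becomes bounded at order $\Theta(3^F)$.
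- For generic models we obtain orders that do not depend on $F$. We also show that the two rules can disagree on triples once $F$ is a large multiple of $N$, well inside the identifiability range of [1].

### A. Notation

We write $[N]=\{1,\dots,N\}$ and $X_J=(X_j)_{j\in J}$. Entropy $H$ and divergence $D$ are in nats. A function has *degree* at most $k$ if it is a sum of functions of at most $k$ variables each. Degree is subadditive under multiplication. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $F$ and may change from line to line.

## II. Problem Statement

Let $X_n$ take values in $[I_n]$. A joint PMF has *rank at most $F$* if

$$P=\sum_{f=1}^F\lambda_fP_f,\qquad P_f(x)=\prod_{n=1}^NA_{nf}(x_n),\tag{1}$$

where $\lambda$ and the $A_{nf}$ are PMFs. Equivalently, the $X_n$ are independent given a latent variable $Z\sim\lambda$. We take $F,N\ge2$. By repeating components if needed, we may assume that all $\lambda_f>0$. We write $\mathbb E_f$ for expectation under $P_f$, and $\|\cdot\|_{f,r}$ and $\|\cdot\|_{P,r}$ for the norms of $L^r(P_f)$ and $L^r(P)$.

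Let $\mathcal Q_d(P)$ be the set of *all* PMFs that agree with $P$ on every set of at most $d$ variables. Let $P^{[d]}$ be its unique member of largest entropy, and put

$$\Gamma_d(P)=H(P^{[d]})-H(P).\tag{2}$$

This quantity is nonincreasing in $d$. Our question is how it depends on $N$.

Cut the variables into blocks $J$ of size at most $d$. For $Q\in\mathcal Q_d(P)$ we have $H(Q)\le\sum_JH_P(X_J)$, and $H_P(X_J)\le H_P(X_J|Z)+\log F$. Hence

$$\Gamma_d(P)\le\lceil N/d\rceil\log F.\tag{3}$$

This argument pays for the latent state once per block. The goal is to avoid paying for it repeatedly.

## III. Preliminaries

### A. Maximum-Entropy Extension

**Lemma 1** (Csiszár [8]). *Every $Q\in\mathcal Q_d(P)$ satisfies $D(Q\|P^{[d]})=H(P^{[d]})-H(Q)$. If $P>0$, then $P^{[d]}>0$ and $\log P^{[d]}$ has degree at most $d$.*

In particular, $\Gamma_d(P)=D(P\|P^{[d]})$. Gibbs' inequality also gives, for any $\psi$ of degree at most $d$,

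$$\Gamma_d(P)\le\mathbb E_P[\log P-\psi]+\log\sum_xe^{\psi(x)}.\tag{4}$$

### B. Distances Between Latent States

Let $\Delta(a,b)=\sum_i(\sqrt{a(i)}-\sqrt{b(i)})^2\le2$ be the squared Hellinger distance. It is jointly convex, subadditive over products, and satisfies $\|a-b\|_1\le2\sqrt{\Delta(a,b)}$. We also use the standard comparison [17]

$$a\le Mb\quad\Longrightarrow\quad D(a\|b)\le(2+\log M)\,\Delta(a,b).\tag{5}$$

A set $J\subseteq[N]$ defines a pseudometric on the states by $L_{fg}^2=\sum_{j\in J}\Delta(A_{jf},A_{jg})$.

**Lemma 2.** *Let $S=\sum_{j\in J}\phi_j(X_j)$ with complex $|\phi_j|\le1$, and let $v_f^2=\sum_j\mathbb E_f|\phi_j|^2$. For all states $f,h$ and all $r\ge1$,*

$$v_h\le v_f+L_{fh},\qquad \sum_j|\mathbb E_h\phi_j-\mathbb E_f\phi_j|\le L_{fh}(v_f+v_h),\qquad \|S-\mathbb E_hS\|_{h,r}\le Cr(1+v_h).$$

*Proof.* The first bound is the triangle inequality for the vectors $(\phi_j(i)\sqrt{A_{jh}(i)})_{j,i}$. The second is Cauchy–Schwarz after writing $a-b=(\sqrt a-\sqrt b)(\sqrt a+\sqrt b)$. The third follows by integrating Bernstein's tail inequality [18]. ∎

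## IV. Conditional Entropy: A Least-Squares Perspective

The difficulty is that a competitor $Q\in\mathcal Q_d(P)$ need not have any latent structure. The following inequality bounds its entropy by a regression problem under $P$ alone.

**Proposition 1.** *Let $n\notin J$, let $W$ be either $X_J$ or $(X_J,Z)$, and put $p(i)=P(X_n=i\mid W)$. For $Q\in\mathcal Q_{2k+1}(P)$, the gap $\gamma_n=H_Q(X_n|X_J)-H_P(X_n|W)$ satisfies*

$$\gamma_n\le\sum_i\int_0^\infty\min_w\ \mathbb E_P\!\left[\frac{p(i)+s}{s}\Big(w-\frac{s}{p(i)+s}\Big)^2\right]ds,\tag{6}$$

*where $w$ ranges over real functions of $X_J$ of degree at most $k$. The integrand is at most $1$. Moreover, if $\chi_j$ are finitely many such functions with $\sum_j\chi_j=1$, and $B_j$ are PMFs on $[I_n]$ with $D(p\|B_j)<\infty$, then*

$$\gamma_n\le\Big\|\sum_j|\chi_j|\,D(p\|B_j)^{1/2}\Big\|_{P,2}^2.\tag{7}$$

*Proof.* For $q\ge0$, $s>0$ and real $w$,

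$$-q\log q=\int_0^\infty\Big(\frac q{q+s}-\frac q{1+s}\Big)ds,$$

$$(1-w)^2+\frac qsw^2=\frac q{q+s}+\frac{q+s}s\Big(w-\frac s{q+s}\Big)^2.$$

Let $q(i)=Q(X_n=i\mid X_J)$. The function $(1-w)^2+s^{-1}w^2\,1\{X_n=i\}$ has degree at most $2k+1$, so its means under $Q$ and $P$ agree. By the second identity, its $Q$-mean is at least $\mathbb E_Q\frac{q(i)}{q(i)+s}$. Its $P$-mean equals $\mathbb E_P\frac{p(i)}{p(i)+s}$ plus the expectation in (6). Since $\mathbb E_Qq(i)=\mathbb E_Pp(i)$, the first identity gives (6). The choice $w=0$ bounds the integrand by $1$.

For (7), take $w=\sum_j\chi_j\,s/(B_j(i)+s)$. Apply Minkowski's inequality in $(i,s)$, using

$$\int_0^\infty\frac{p+s}s\Big(\frac s{b+s}-\frac s{p+s}\Big)^2ds=p\log\frac pb-p+b.\qquad∎$$

Order the variables in any way, let $J$ be the set of predecessors of $n$, and take $Q=P^{[2k+1]}$. For either choice of $W$, the chain rule gives

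$$\Gamma_{2k+1}(P)\le\sum_n\gamma_n.\tag{8}$$

> The weights $\chi_j$ in (7) may be negative. This lets us combine predictors through polynomial interpolation, with no positivity constraint. The variational formula in the proof is the scalar case of Kosaki's [14]. Related formulas yield moment relaxations of entropy in [15], [16]. The new work here is the construction of regressors whose errors are summable over arbitrarily many variables.

## V. Joint PMF Recovery

> **Procedure: Recovery Without a Rank Constraint**
>
> **[S1]** Obtain all $d$-dimensional marginals.
>
> **[S2]** Maximize entropy over all joint PMFs with these marginals.

Step [S2] is a convex program in which neither $F$ nor a latent variable appears. It has exponentially many unknowns, and we make no claim about its running time. A bound on its error $\Gamma_d(P)$ has two further consequences.

**Proposition 2.** *Let $Q\in\mathcal Q_d(P)$ and $\Gamma=\Gamma_d(P)$. Then*

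$$\|Q-P\|_1\le\sqrt{2\Gamma}+\sqrt{2\big(\Gamma+H(P)-H(Q)\big)}.\tag{9}$$

*If $Q$ is a product of nonnegative factors that each involve at most $d$ variables, then $D(P\|Q)=\Gamma$.*

*Proof.* Lemma 1 and Pinsker's inequality, applied to $P$ and to $Q$, give (9). If $Q$ factorizes as stated, every $Q'\in\mathcal Q_d(P)$ is supported where $Q>0$, and $H(Q')\le-\mathbb E_{Q'}\log Q=H(Q)$. Hence $Q=P^{[d]}$. ∎

When $\Gamma$ is small, the marginals and the single number $H(P)$ therefore determine $P$ approximately among all PMFs. Also, if the data come from an unknown graphical model with factors of size at most $d$, a low-rank model that fits the $d$-dimensional marginals is close to that graphical model.

## VI. Joint PMF Extension Analysis

Our main result assumes nothing beyond the rank.

**Theorem 1.** *Let $F\ge2$.*

*(a) For every $N$, all finite alphabets, every $P$ of rank at most $F$, and every $d\ge4\cdot3^{F-1}$,*

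$$D(P\|P^{[d]})\le Cd^{-c}.$$

*(b) If $d<2\cdot3^{F-2}$, then for all large $N$ some PMF of $N$ binary variables and rank at most $F$ has $D(P\|P^{[d]})\ge N^c$.*

*Proof.* See Appendix A. ∎

The extension also tolerates sampling noise and incomplete observations.

**Corollary 1.** *For every $F$ and $\varepsilon\in(0,1)$ there is a $d$ with the following property. Let $P$ have rank at most $F$, with $N\ge d$ and all alphabets of size $I\ge2$. Suppose that each independent sample reveals only a uniformly random set of $d$ variables, chosen independently of their values. From a number of samples polynomial in $NI$, entropy maximization with smoothed empirical moments returns $\widehat Q$ with $\|\widehat Q-P\|_1\le\varepsilon$, with probability at least $0.99$.*

*Proof.* See Appendix D. ∎

If only the error per variable must vanish, a much lower order suffices.

**Theorem 2.** *(a) Every $P$ of rank at most $F$ satisfies*

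$$\Gamma_{2F-1}(P)\le CN\Big(\frac{\log N}N\Big)^{1/(2F-2)}.$$

*If $A_{nf}(i)\ge\delta A_{ng}(i)$ for all $n,i,f,g$ and some $\delta>0$, then $\Gamma_{2F-1}(P)\le C\delta^{3-2F}\log N$.*

*(b) Among binary models with $\delta=1/3$, some have $\Gamma_{2F-2}\ge cN-\log F$, and some have $\Gamma_{2F-1}\ge\frac{F-1}{2F}\log N-C$.*

*Proof.* See Appendix B. ∎

We now return to triples and generic factors, the setting of [1]. In the *random model*, all alphabets have a fixed size $I\ge2$, and the $A_{nf}$ are drawn independently from one absolutely continuous law on the simplex. Constants in parts (b)–(d) below may depend on that law. In (c) and (d) they do not depend on $F$.

**Theorem 3.** *(a) Suppose that $I_n\le I$ for all $n$, and that for some $\kappa\ge2$ and all $\phi:[F]\to\mathbb R$,*

$$\sum_n\mathbb E\big[(\mathbb E[\phi(Z)|X_n])^2\big]\ge\kappa\,\mathbb E[\phi(Z)^2].\tag{10}$$

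*Then $\Gamma_3(P)\le C_0NI\kappa^{-1}\log^2\kappa$ for an absolute constant $C_0$.*

*(b) In the random model with $F$ and $\lambda$ fixed, almost surely as $N\to\infty$,*

$$\Gamma_3(P)=O(\log^2N),\qquad\Gamma_8(P)=O(N^{-1/2}\log N).$$

*(c) In the random model with uniform $\lambda$ and $F\le cN$, we have $\Gamma_3(P)\le CF\log^2(N/F)$ with probability tending to one.*

*(d) Let $I=2$, let $\lambda$ be uniform, and let $A_{nf}(1)$ be uniform on $[0.3,0.7]$. If $CN\le F\le N^2$, then $\Gamma_3(P)\ge N/200$ with probability tending to one.*

*Proof.* See Appendix C. ∎

Condition (10) is a quantitative form of full column rank for the stacked factor matrices. Table I collects the results.

**Table I. Error of the maximum-entropy extension for fixed $F$.**

| Models | Order $d$ | $D(P\Vert P^{[d]})$ |
|---|---|---|
| All, worst case | $1\le d\le2F-2$ | $\Theta(N)$ |
| All, worst case | $2F-1\le d<2\cdot3^{F-2}$ | between $N^c$ and $N^{1-c}$ |
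| All | $d\ge4\cdot3^{F-1}$ | at most $Cd^{-c}$, for every $N$ |
| Likelihood ratios at most $3$, worst case | $2F-1$ | $\Theta(\log N)$ |
| Random | $3$ | $O(\log^2N)$ |
| Random | $8$ | $O(N^{-1/2}\log N)$ |

**Remark 1.** The base $3$ comes from states at very different scales. Suppose that a count statistic needs a polynomial of degree $z$ to describe the existing states, and a new state has a far larger mean $\mu$. The polynomial has size about $\mu^z$ there. The count fluctuates by $\sqrt\mu$, so each zero placed at $\mu$ gains only a factor $\mu^{-1/2}$. Thus $2z$ new zeros are needed, and the degree triples.

**Remark 2.** Theorem 2 of [1] identifies the models in Theorem 3(d) from triples for $F$ up to about $N^2/36$. Hence there is a wide range of ranks in which the low-rank completion is unique, yet depends essentially on the low-rank assumption.

## VII. Conclusions

Low-rank completion and maximum entropy give nearly the same joint PMF, uniformly in the number of variables, once the marginals reach an order determined by the rank and the accuracy. Several quantitative questions remain. Theorem 1 leaves a factor of six in the threshold, and the exponent $c$ produced by its proof is very small. We do not know whether order $8$ is the least possible in Theorem 3(b).

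## Appendix A: Proof of Theorem 1

In the first two subsections, $J$ is fixed and all functions depend on $X_J$. Put $\rho_{fg}=1+L_{fg}$, and let $\pi_f=P(Z=f\mid X_J)$ be the posterior.

### A. A Polynomial Partition of Unity

Write $U\lesssim_ha$ if $\|U\|_{h,r}\le Cr^Ca$ for all $r\ge1$. By the inequalities of Minkowski and Hölder, boundedly many such estimates may be added or multiplied. Let $k_t=2\cdot3^{t-1}-t-1$.

**Lemma 3.** *There are real functions $\chi_1,\dots,\chi_F$ of degree at most $k_F$ with $\sum_g\chi_g=1$ and $\chi_g\lesssim_h\rho_{gh}^{-2}$ for all $g,h$.*

*Proof.* For each nonempty $K\subseteq[F]$, by induction on $t=|K|$, we construct $(\chi_g)_{g\in K}$ of degree at most $k_t$, with sum $1$, such that

$$\chi_g\lesssim_h\rho_{gh}^{-2}\quad(h\in K),\qquad\chi_g\lesssim_h\rho_{gh}^{2k_t}\quad(h\in[F]).\tag{11}$$

Let $L$ be the diameter of $K$. If $L\le1$, take $\chi_g=1/t$. Otherwise, sort the states by distance from one endpoint of a diameter and cut at the largest gap. This splits $K$ into $K_1,K_2$, of sizes $t_1\ge t_2\ge1$, with all cross distances at least $L/F$.

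*A separating statistic.* For $f\in K_1$ and $g\in K_2$, let $S^{fg}=\sum_j\phi_j(X_j)$, where $\phi_j=(A_{jf}-A_{jg})/(A_{jf}+A_{jg})$ and $0/0=0$. Then

$$\mathbb E_fS^{fg}-\mathbb E_gS^{fg}=v_f^2+v_g^2\in[L_{fg}^2,2L_{fg}^2].$$

Let $U$ be the vector with entries $(S^{fg}-\mathbb E_fS^{fg})/L^2$. Every cross pair has $\|\mathbb E_fU-\mathbb E_gU\|_2\ge F^{-2}$. A random unit vector has, with positive probability, inner product at least $c$ in absolute value with all these differences. Fix such a vector, let $y$ be its inner product with $U$, and put $y_h=\mathbb E_hy$.

The function $y$ has degree one, and $|y_f-y_g|\ge c$ for cross pairs. Lemma 2 gives

$$|y_h|\le C,\quad y-y_h\lesssim_hL^{-1}\quad(h\in K),\qquad y\lesssim_h\rho_{gh}^2\quad(g\in K,\ h\in[F]).\tag{12}$$

The last bound uses $L_{fh}\le L\rho_{gh}$ for $f,g\in K$.

*Gluing.* Put $m_1=2k_{t_2}+2$, $m_2=2k_{t_1}+2$, and $\omega_a(u)=\prod_{f\in K_a}(u-y_f)^{m_a}$. These two polynomials are coprime. So there are unique polynomials $\beta_1,\beta_2$ of degree below $t_1m_1+t_2m_2$ with

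$$\beta_1+\beta_2=1,\qquad\omega_2\mid\beta_1,\qquad\omega_1\mid\beta_2.$$

The nodes $y_f$ range over a compact set on which coprimality holds. Hence the coefficients of $\beta_1/\omega_2$ and $\beta_2/\omega_1$ are bounded by $C$.

For $g\in K_a$, set $\chi_g=\beta_a(y)\chi_g^{(a)}$, where $\chi^{(a)}$ is the partition for $K_a$. These functions sum to $1$, and their degree is at most

$$k_{t_1}+t_1m_1+t_2m_2-1=(1+2t_2)k_{t_1}+2t_1k_{t_2}+2t-1\le k_t.\tag{13}$$

For $t_2=1$ the last step is an equality. For $t_2\ge2$ it follows from $1+2t_2\le\frac593^{t_2}$, $2t_1\le\frac493^{t_1}$, and $(1+2t_2)(t_1+1)+2t_1(t_2+1)\ge3t$.

The second bound in (11) follows from (12), (13) and induction. For the first, take $g\in K_1$; the other case is symmetric. If $h\in K_1$, then $\beta_1(y)\lesssim_h1$ and induction applies. If $h\in K_2$, then $\beta_1(y)\lesssim_hL^{-m_2}$ and $\chi_g^{(1)}\lesssim_hL^{2k_{t_1}}$. Therefore $\chi_g\lesssim_hL^{-2}\le4\rho_{gh}^{-2}$. ∎

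The decay can be amplified. For an integer $m\ge2$, expand $1=(\sum_g\chi_g)^{Fm}$ into $F^{Fm}$ products. Assign each product to an index $g$ that occurs in it at least $m$ times, and let $\chi_{g,m}$ be the sum of the products assigned to $g$. Hölder's inequality with exponent $8Fm$ gives

$$\sum_g\chi_{g,m}=1,\qquad\deg\chi_{g,m}\le Cm,\qquad\|\chi_{g,m}\|_{h,8}\le(m^C\rho_{gh}^{-2})^m.\tag{14}$$

### B. Low-Degree Approximation of the Posterior

**Lemma 4.** *Let $\Lambda\ge2$, and let $t$ be a $[0,1]$-valued function on the probability simplex that is $\Lambda$-Lipschitz in $\ell_1$. Some real $\psi$ of degree at most $\Lambda^C$ satisfies $\|\psi-t(\pi)\|_{P,4}\le1/\Lambda$.*

*Proof. Step 1: one cluster.* Let $R\ge\Lambda$, and suppose that $\rho_{fg}\le R$ for all $f,g\in K$. Let $P_K$ and $\pi^K$ be the law and posterior conditioned on $Z\in K$. We construct $\psi_K$ of degree at most $k=\lceil R^{C_1}\rceil$, where $C_1$ depends only on $F$, such that

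$$\|\psi_K-t(\pi^K)\|_{P_K,4}\le\frac1{3\Lambda},\qquad\|\psi_K\|_{h,8}\le(R^C\rho_{gh}^2)^k\quad(g\in K,\ h\in[F]).\tag{15}$$

We make three approximations, each with $L^4(P_K)$ error at most $1/(9\Lambda)$.

First we smooth the factors. Let $\bar A_j$ be the average of $A_{jf}$ over $f\in K$, and put $A'_{jf}=(1-\eta)A_{jf}+\eta\bar A_j$. By convexity, $\sum_j\Delta(A_{jf},A'_{jf})\le\eta R^2$. The two joint laws of $(Z,X_J)$ are therefore within $2R\sqrt\eta$ in $\ell_1$. It follows that the smoothed posterior $\pi'$ satisfies $\mathbb E_{P_K}\|\pi^K-\pi'\|_1\le4R\sqrt\eta$. Thus $\|t(\pi^K)-t(\pi')\|_{P_K,4}^4\le4\Lambda R\sqrt\eta$, which is small enough for $\eta=R^{-C}$.

Put $u_{jf}=A'_{jf}/\bar A_j\in[\eta,F]$, with value $1$ where $\bar A_j=0$, and let $\ell_f=\sum_j\log u_{jf}(X_j)$. Then $\pi'_f\propto\lambda_fe^{\ell_f}$. Hence $t(\pi')=G(\ell)$ for a $C\Lambda$-Lipschitz function $G:\mathbb R^K\to[0,1]$.

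Since $A_{jf}\le F\bar A_j$, we have $\sum_{j,i}(A_{jf}(i)-\bar A_j(i))^2/\bar A_j(i)\le CR^2$. Also, $u_{jf}-1$ has mean zero under $\bar A_j$. With Cauchy–Schwarz, these facts give

$$\sum_j\big(|\mathbb E_g(u_{jf}-1)|+\mathbb E_g(u_{jf}-1)^2\big)\le CR^2\qquad(f,g\in K).$$

For $u\ge\eta$, we have $|\log u|\le|u-1|/\eta$ and $|\log u-u+1|\le(u-1)^2/\eta$. Therefore

$$\sum_j\big(|\mathbb E_g\log u_{jf}|+\mathbb E_g\log^2u_{jf}\big)\le R^C\qquad(f,g\in K).\tag{16}$$

Second we pass to a trigonometric polynomial. By (16) and Chebyshev's inequality, $\ell$ lies in a cube of side $R^C$, except with $P_K$-probability at most $(18\Lambda)^{-4}$. Extend $G$ periodically from this cube by reflection, and take a Fejér mean of order $R^C$ that is uniformly within $1/(18\Lambda)$ of the extension. The result $\sum_\omega c_\omega e^{\mathrm i\langle\omega,\ell\rangle}$ takes values in $[0,1]$. It has at most $R^C$ terms, with $|c_\omega|\le1$ and $\|\omega\|_2\le R^C$.

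Third we truncate each exponential. Write $e^{\mathrm i\langle\omega,\ell\rangle}=\prod_j(1+\xi_j)$, where $\xi_j=\exp(\mathrm i\sum_f\omega_f\log u_{jf}(X_j))-1$, so that $|\xi_j|\le2$. Put

$$V_h=1+\sum_j\big(|\mathbb E_h\xi_j|+\mathbb E_h|\xi_j|^2\big).$$

By (16), $V_g\le R^C$ for $g\in K$. Lemma 2 then gives $V_h\le R^C\rho_{gh}^2$ for all $h$.

Expand $\prod_j(1+z\xi_j)=\sum_lz^le_l$, where $e_l$ has degree at most $l$. For $|w|\le4$ we have $|1+w|^8\le1+8\operatorname{Re}w+C|w|^2$. Independence therefore gives $\|\prod_j(1+z\xi_j)\|_{h,8}\le e^{C|z|V_h}$ for $|z|\le2$. Cauchy's formula on the circles of radii $2$ and $1/V_h$ yields

$$\|e_l\|_{h,8}\le2^{-l}e^{CV_h},\qquad\|e_l\|_{h,8}\le CV_h^l.$$

Replace each exponential by $\sum_{l\le k}e_l$, and let $\psi_K$ be the real part of the resulting sum. For $C_1$ large, the first estimate makes the truncation error small enough under every $h\in K$. The second gives the growth bound in (15).

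*Step 2: separating the clusters.* Let $R_0=\Lambda$ and $R_{a+1}=R_a^{C_2}$. At level $a$, join states $f,g$ when $\rho_{fg}\le R_a$. Connected components can only merge as $a$ grows, so two consecutive levels $a,a+1$ with $a<F$ have the same components. Call them clusters, and set $R=FR_a$.

Within a cluster, $\rho\le R$. Between clusters, $\rho\ge R^{C_3}$, where $C_3$ can be made as large as we wish by choosing $C_2$. The constants in (14) and (15) do not depend on $C_2$.

Let $K(g)$ be the cluster of $g$, and define $\psi=\sum_g\chi_{g,2k}\,\psi_{K(g)}$. Its degree is at most $\Lambda^C$. For $K=K(h)$,

$$\psi-\psi_K=\sum_{g\notin K}\chi_{g,2k}\,(\psi_{K(g)}-\psi_K).$$

By (14), (15) and Hölder's inequality,

$$\|\psi-\psi_K\|_{h,4}\le\sum_{g\notin K}(R^C\rho_{gh}^{-2})^k\le\frac1{3\Lambda}$$

for $C_3$ large.

Finally, $\mathbb E_P[\pi_g\pi_h]\le\sum_{x_J}\sqrt{P_g(x_J)P_h(x_J)}\le e^{-L_{gh}^2/2}$. Hence

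$$\mathbb E\|\pi-\pi^{K(Z)}\|_1=2\sum_{K(g)\ne K(h)}\mathbb E_P[\pi_g\pi_h]\le2\sum_{K(g)\ne K(h)}e^{-L_{gh}^2/2}.$$

For $C_3$ large, this makes the $L^4$ distance between $t(\pi)$ and $t(\pi^{K(Z)})$ at most $1/(3\Lambda)$. Adding the three errors proves the lemma. ∎

### C. Proof of Part (a)

Fix $n$, take $J=[n-1]$ and $W=X_J$, and write $A_f=A_{nf}$. Then $p=\sum_f\pi_fA_f$. Define

$$b_n=\sum_{f,g}\Delta(A_f,A_g)\,\rho_{fg}^{-3}.$$

At step $n$, $L_{fg}^2$ increases by $\Delta(A_f,A_g)\le2$. Comparison with $\int_0^\infty(1+\sqrt u)^{-3}du<\infty$ gives

$$\sum_nb_n\le C.\tag{17}$$

We will bound $\gamma_n$ by a small multiple of $b_n$.

For probability vectors $\alpha,\alpha'$ and any state $g$,

$$\Delta\Big(\sum_f\alpha_fA_f,\sum_f\alpha'_fA_f\Big)\le2b_n\sum_{f\ne g}|\alpha_f-\alpha'_f|\,\rho_{fg}^3.\tag{18}$$

To see this, couple $\alpha$ and $\alpha'$ maximally and use joint convexity. For $f\ne f'$, bound $\Delta(A_f,A_{f'})$ by $2\Delta(A_f,A_g)+2\Delta(A_{f'},A_g)$.

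*The predictors.* Let $R\ge2$, $\eta=R^{-4}$, and $K_g=\{f:\rho_{fg}\le R\}$. For a probability vector $\theta$, define

$$\theta_f^g=(1-\eta)\theta_f1\{f\in K_g\}+\frac\eta F\rho_{fg}^{-3}\qquad(f\ne g).$$

Give the remaining mass, which is at least $\eta/F$, to $\theta_g^g$. Put $B_{g,\theta}=\sum_f\theta_f^gA_f$ and $T_g=\sum_f\pi_f\rho_{fg}^4\ge1$. We claim that

$$D(p\|B_{g,\theta})\le Cb_n\log R\,\big(R^3\|\pi-\theta\|_1+T_g/R\big).\tag{19}$$

Write $B=B_{g,\theta}$ and $\tau=\sum_{f\notin K_g}\pi_f\le R^{-4}T_g$. Let $p'$ be the mixture of the $A_f$ with weights $\pi$ conditioned on $K_g$. Convexity gives

$$D(p\|B)\le D(p'\|B)+\sum_{f\notin K_g}\pi_fD(A_f\|B),$$

with the first term omitted if $\tau=1$.

We have $p'\le FR^7B$. By (18), $\Delta(p',B)\le2b_n[R^3(\tau+\|\pi-\theta\|_1+\eta)+\eta]$. So (5) bounds the first term as in (19). For $f\notin K_g$, we have $A_f\le F\rho_{fg}^7B$ and $\Delta(A_f,B)\le6b_n\rho_{fg}^3$. Then (5) gives

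$$D(A_f\|B)\le Cb_n\rho_{fg}^3\log\rho_{fg}\le Cb_n\rho_{fg}^4\frac{\log R}R.$$

This proves (19).

By Jensen's inequality and Lemma 3,

$$\mathbb E_P[\chi_g^4T_g^2]\le\sum_f\lambda_f\rho_{fg}^8\,\mathbb E_f\chi_g^4\le C.\tag{20}$$

*Boundedness.* Take $R=2$ and any $\theta$, and apply (7) with the pairs $(\chi_g,B_{g,\theta})$. By (19) and (20), $\gamma_n\le Cb_n$. Since $2k_F+1\le4\cdot3^{F-1}$, (8) and (17) show that $\Gamma_d(P)\le C$ for all $d\ge4\cdot3^{F-1}$.

*Decay.* Products of tent functions on a grid of mesh $R^{-4}$ give a nonnegative partition of unity $t_1,\dots,t_M$ on the simplex, with $M\le CR^{4F}$. Each $t_j$ is $R^4$-Lipschitz and is supported within $\ell_1$ distance $CR^{-4}$ of a point $\theta_j$ of the simplex.

Apply Lemma 4 to each $t_j$ with $\Lambda=MR^4$, and then modify one approximant so that they sum to $1$. We obtain $\psi_j$ of degree at most $R^C$ such that

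$$\sum_j\psi_j=1,\qquad\sum_j\|\psi_j-t_j(\pi)\|_{P,4}\le2R^{-2}.$$

Let $D_{gj}=D(p\|B_{g,\theta_j})$. By (19), $D_{gj}\le Cb_nT_g(\log R)/R$ wherever $t_j(\pi)>0$. Everywhere, it is at most $CR^4$ times this bound. Hence

$$\sum_j|\chi_g\psi_j|\sqrt{D_{gj}}\le C\sqrt{\frac{b_n\log R}R}\;|\chi_g|\sqrt{T_g}\,\Big(1+R^2\sum_j|\psi_j-t_j(\pi)|\Big).$$

Apply (7) with the pairs $(\chi_g\psi_j,B_{g,\theta_j})$. By Cauchy–Schwarz and (20), $\gamma_n\le Cb_n(\log R)/R$. Thus $\Gamma_d(P)\le C(\log R)/R$ whenever $d\ge R^{C_4}$, for a constant $C_4$ depending only on $F$. Take $R=d^{1/C_4}$ when this is at least $2$, and use boundedness for the remaining $d$. ∎

### D. Proof of Part (b)

By monotonicity, take $d=2\cdot3^{F-2}-1$. Define $\mu_F=N/2$ and $\mu_{f-1}=\mu_f^{1/(8d+8)}$. Let $\lambda$ be uniform, and let the variables be Bernoulli$(\mu_f/N)$ in state $f$. Suppose that $\Gamma_d(P)\le\mu_1^{1/4}$. We derive a contradiction for large $N$.

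The extension $P^{[d]}$ is exchangeable, by uniqueness. By Lemma 1 and symmetrization, its logarithm at a string with $x$ ones is a polynomial $q(x)=\sum_{l\le d}c_lx^l$. Likewise $\log P_f=\ell_f(x)$, where

$$\ell_f(x)=x\log\frac{\mu_f}{N-\mu_f}+N\log(1-\mu_f/N).$$

On the interval $[\mu_f,\mu_f+\sqrt{\mu_f}]$, state $f$ has the largest likelihood. Indeed, in terms of binary divergence, $ND(\frac xN\|\frac{\mu_f}N)\le2$ there, whereas $ND(\frac xN\|\frac{\mu_g}N)\ge(\sqrt x-\sqrt{\mu_g})^2\to\infty$ for $g\ne f$. So $|\log P-\ell_f|\le\log F$ on this interval.

Split the interval into $2d+1$ equal parts. Each has $P$-probability at least $c$, by the central limit theorem. Also, $\mathbb E_P|\log(P/P^{[d]})|\le\Gamma_d(P)+2$. Hence each part contains a point where $|q-\ell_f|\le C\mu_1^{1/4}$. Lagrange interpolation through the points in alternate parts gives

$$|(q-\ell_f)^{(l)}(\mu_f)|\le C\mu_1^{1/4}\mu_f^{-l/2}\qquad(0\le l\le d).\tag{21}$$

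The case $f=1$ implies $|c_l|\le\mu_1^{d+1}$ for all $l$.

*Claim: for $2\le f\le F$, some $l\ge2\cdot3^{f-2}$ has $|c_l|\ge\mu_f^{-d}$.*

For $f=2$, (21) gives $q'(\mu_2)-q'(\mu_1)\to\infty$. If $|c_l|<\mu_2^{-d}$ for all $l\ge2$, this difference would be $O(1/\mu_2)$.

For $f\ge3$, put $z=2\cdot3^{f-3}$, $\mu=\mu_f$ and $\tilde q(u)=(q-\ell_f)(\mu u)$. By induction, $\tilde q$ has a coefficient of absolute value at least $\mu^{z-1/8}$. Consider three groups of linear functionals of $\tilde q$:

1. the coefficients of $u^l$ for $l<z$;
2. the derivatives at $u=1$ of orders $0,\dots,2z-1$;
3. the coefficients of $u^l$ for $l\ge3z$.

A polynomial on which all of these vanish has degree below $3z$ and has $3z$ zeros counted with multiplicity, so it is zero. The largest of their absolute values is therefore a norm on polynomials of degree at most $d$. By equivalence of norms, one of them has size at least $c\mu^{z-1/8}$.

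The first group is $O(\mu^{z-7/8})$, because $|c_l|\le\mu^{1/8}$, the coefficients of $\ell_f(\mu u)$ are $O(\mu\log N)$, and $z\ge2$. The second group is $O(\mu^{z-3/8})$ by (21). So $|c_l|\mu^l\ge1$ for some $l\ge3z$, which proves the claim.

For $f=F$, the claim contradicts $\deg q\le d$. Therefore $\Gamma_d(P)>\mu_1^{1/4}\ge N^c$. ∎

## Appendix B: Proof of Theorem 2

### A. Upper Bounds

Discard symbols of probability zero. Put $\sigma_{ni}=\sum_fA_{nf}(i)$, and let $\alpha_{ni}\in\mathbb R^F$ have entries $A_{nf}(i)/\sigma_{ni}$. Define

$$\mathbf G_n=\sum_i\sigma_{ni}\alpha_{ni}\alpha_{ni}^T,\qquad\mathbf V_n=\mathbf I+\sum_{j<n}\mathbf G_j,\qquad\tau_{ni}^2=\alpha_{ni}^T\mathbf V_n^{-1}\alpha_{ni}\le1.$$

Each $\mathbf G_n$ is positive semidefinite and doubly stochastic, so $\mathbf G_n\preceq\mathbf I$. We use the determinant potential familiar from stochastic regression [19]. Since $x\le2\log(1+x)$ on $[0,1]$,

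$$\sum_{n,i}\sigma_{ni}\tau_{ni}^2=\sum_n\operatorname{tr}(\mathbf V_n^{-1}\mathbf G_n)\le2\sum_n\log\frac{\det\mathbf V_{n+1}}{\det\mathbf V_n}\le2F\log(N+1).\tag{22}$$

Fix $n,i$ and drop these indices. Let $u=\alpha^T\mathbf V^{-1}\sum_{j<n}\alpha_{j,X_j}$, a function of degree one. Since $\mathbb E_h\alpha_{j,X_j}=\mathbf G_j\mathbf e_h$, we have

$$|\mathbb E_hu-\alpha(h)|=|\alpha^T\mathbf V^{-1}\mathbf e_h|\le\tau.$$

Each summand of $u$ is bounded by $\tau$. Because $A_{jh}(i')\le\sigma_{ji'}$, their second moments add up to at most $\alpha^T\mathbf V^{-1}(\mathbf V-\mathbf I)\mathbf V^{-1}\alpha\le\tau^2$. Lemma 2 gives $\|u-\alpha(h)\|_{h,r}\le Cr\tau$.

Apply (6) with $J=[n-1]$, $W=(X_J,Z)$ and $k=F-1$. Rescaling $s$ by $\sigma$ replaces $p(i)$ by $\alpha(Z)$ and multiplies the integral by $\sigma$. Take $w=0$ for $s\le s_0$. For $s>s_0$, take the interpolation polynomial

$$w=\frac s{u+s}\Big(1-\prod_{f=1}^F\frac{\alpha(f)-u}{\alpha(f)+s}\Big)=\sum_{f=1}^F\frac s{\alpha(f)+s}\prod_{g<f}\frac{\alpha(g)-u}{\alpha(g)+s}.$$

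It has degree at most $F-1$ and does not depend on the ordering of the states. Suppose that all entries of all $\alpha_{ni}$ are at least $a\ge0$. Listing state $h$ first shows that

$$\Big\|w-\frac s{\alpha(h)+s}\Big\|_{h,2}\le\frac{C\tau s}{\alpha(h)+s}\sum_{l=1}^{F-1}(a+s)^{-l}.$$

The integrand is thus at most $C\tau^2\sum_l(a+s)^{-2l}$ for $s>s_0$. Since $\sum_i\sigma_{ni}=F$, (8) and (22) give, for $0<a+s_0\le1$,

$$\Gamma_{2F-1}(P)\le FNs_0+C(a+s_0)^{3-2F}\log N.$$

For the first bound, choose $a=0$ and $s_0=(\log N/N)^{1/(2F-2)}$. For the second, choose $a=\delta/F$ and $s_0=0$. ∎

### B. Lower Bounds

For a law $\nu$ on $[1/8,3/8]$, let $P_\nu$ be the law of $N$ conditionally independent Bernoulli$(\theta)$ variables with $\theta\sim\nu$. Its $d$-dimensional marginals depend only on the first $d$ moments of $\nu$. With $h_2$ the binary entropy,

$$H(P_\nu)=N\int h_2\,d\nu+I(\theta;X),$$

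and $I(\theta;X)\le\log F$ if $\nu$ has $F$ atoms.

Take equally spaced points $\theta_0<\dots<\theta_{2F-1}$. Let $\nu_+$ and $\nu_-$ put mass $2^{2-2F}\binom{2F-1}j$ at $\theta_j$ for even and odd $j$, respectively. Each has $F$ atoms. Their difference is a finite difference of order $2F-1$, so their first $2F-2$ moments agree. Their integrals of $h_2$ differ, because

$$h_2^{(2F-1)}(\theta)=(2F-3)!\,\big[\theta^{2-2F}-(1-\theta)^{2-2F}\big]>0\qquad(0<\theta<1/2).$$

The mixture with the smaller integral has $\Gamma_{2F-2}\ge cN-\log F$.

Next let $\nu$ be uniform on $[1/4-a,1/4+a]$, where $a=N^{-1/(2F)}/8$. Let $\nu'$ be its $F$-point Gauss quadrature, which has the same first $2F-1$ moments. Taylor's theorem gives $N|\int h_2\,d(\nu-\nu')|\le CNa^{2F}\le C$.

Under $P_\nu$, the sample mean estimates $\theta$ with mean square error at most $1/(4N)$. The Gaussian entropy bound then gives $I(\theta;X)\ge\log(a\sqrt N)-C$. Hence $\Gamma_{2F-1}(P_{\nu'})\ge\frac{F-1}{2F}\log N-C$. ∎

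## Appendix C: Proof of Theorem 3

On $L^2(\lambda)$, define $\mathcal G_n\phi=\mathbb E[\mathbb E[\phi(Z)|X_n]\mid Z]$ and $\mathcal G=\sum_n\mathcal G_n$. Each $\mathcal G_n$ is a positive semidefinite contraction, and (10) says that $\mathcal G\succeq\kappa\mathbf I$.

We use the following fact [20, Theorem 5.39]. Let an $m\times n$ matrix, $m\ge n$, have i.i.d. bounded, centered entries of unit variance. With probability at least $1-2e^{-ct^2}$, all its singular values are within $C\sqrt n+t$ of $\sqrt m$. Here $c,C$ depend only on the law of the entries.

### A. Part (a)

We use the chain rule in random order, as in [21]. Order the variables by independent uniform arrival times in $[0,1]$. Given that $n$ arrives at time $t$, each $j\ne n$ belongs to $J$ independently with probability $t$.

For $\phi:[F]\to\mathbb R$, put $\zeta=(\mathcal G-\mathcal G_n)^{-1}\phi$ and $u=t^{-1}\sum_{j\in J}\mathbb E[\zeta(Z)|X_j]$. Given $Z$, and averaging also over $J$, this is a sum of independent terms with total mean $\phi(Z)$. Hence

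$$\mathbb E(u-\phi(Z))^2\le\frac1t\langle\zeta,(\mathcal G-\mathcal G_n)\zeta\rangle\le\frac{\mathbb E\phi(Z)^2}{t(\kappa-1)}.$$

Use (6) with $W=(X_J,Z)$ and $w=1-u$, where $\phi(f)=A_{nf}(i)/(A_{nf}(i)+s)\le1/(1+s)$. Averaging (8) over the order gives

$$\Gamma_3(P)\le NI\int_0^\infty\!\!\int_0^1\min\Big\{1,\frac1{(\kappa-1)ts(1+s)}\Big\}\,dt\,ds\le C_0NI\frac{\log^2\kappa}\kappa.$$

The last step uses $\int_0^1\min\{1,a/t\}\,dt=a\log(e/a)$ for $0<a\le1$. ∎

### B. Part (b)

Here constants may also depend on $\lambda$. Almost surely, $\mathcal G/N$ converges to the mean of $\mathcal G_1$ over the random factors. This mean is positive definite: for fixed $\phi\ne0$, absolute continuity gives $\sum_f\lambda_f\phi(f)A_{1f}(1)\ne0$ almost surely. So (10) eventually holds with $\kappa=cN$, and part (a) bounds $\Gamma_3$.

For $\Gamma_8$, put $\zeta_f=\mathcal G^{-1}1_{\{f\}}$ and $z_f=\sum_j\mathbb E[\zeta_f(Z)|X_j]$. Each summand is $O(1/N)$, so the vector $z$ is bounded. Also $\sum_fz_f=1$ and $\mathbb E_hz=\mathbf e_h$. Let $r_h=\|z-\mathbf e_h\|_2$.

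Let $P'_f$ be the product PMF with factors $(1-N^{-2})A_{nf}+N^{-2}/I$. Put $\ell_f=\log(\lambda_fP'_f)$, so that $|\ell_f|\le CN\log N$. By Hoeffding's inequality, under both $P_h$ and $P'_h$,

$$\Pr(r_h>u)\le Ce^{-cNu^2}.\tag{23}$$

By Fano's inequality, $H(Z|X)\le Ce^{-cN}$. Hence $\mathbb E_P[\log P-\ell_Z]\le H(Z|X)+2/N=O(1/N)$.

Let $S(u)=10u^3-15u^4+6u^5$ and $\Phi(z)=\sum_fz_f^4(1-z_f)^4$. On the hyperplane $\sum_fz_f=1$, the only zeros of $\Phi$ are the $\mathbf e_h$. Since $z$ is bounded, for every $h$,

$$|S(z_f)-1\{f=h\}|\le Cr_h^3,\qquad c\min_gr_g^4\le\Phi(z)\le Cr_h^4.$$

For a large constant $M$, define the function of degree at most $8$

$$\psi=\sum_fS(z_f)\ell_f-MN(\log N)^2\,\Phi(z).$$

By (23), $\mathbb E_P[\ell_Z-\psi]=O(N^{-1/2}\log N)$.

Put $U_h=N(Cr_h^3\log N-cMr_h^4\log^2N)$. At each $x$, the index $h$ that minimizes $r_h$ satisfies $\psi\le\ell_h+U_h$. Moreover $U_h\le C'Nr_h^2/M$, with $C'$ independent of $M$. Using $e^U\le1+U_+e^{U_+}$, we obtain

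$$\sum_xe^{\psi(x)}\le1+CN\log N\,\max_h\mathbb E_{P'_h}\big[r_h^3e^{C'Nr_h^2/M}\big].$$

For $M$ large, (23) bounds this by $1+O(N^{-1/2}\log N)$. Now apply (4). ∎

### C. Part (c)

Let $\bar a$ be the mean of the law of $A_{nf}(1)$, and let $\mathbf M$ be the $N\times F$ matrix with entries $A_{nf}(1)-\bar a$. By Cauchy–Schwarz,

$$\mathbb E\big[(\mathbb E[\phi(Z)|X_n])^2\big]\ge\big(\mathbb E[\phi(Z)(1\{X_n=1\}-\bar a)]\big)^2=F^{-2}(\mathbf M\phi)_n^2.$$

For $F/N$ small enough, the singular value bound gives $\|\mathbf M\phi\|_2^2\ge c'N\|\phi\|_2^2$ for all $\phi$, with probability tending to one. So (10) holds with $\kappa=c'N/F\ge2$, and part (a) applies. ∎

### D. Part (d)

Code the variables as $\pm1$. Let $y_f\in[-0.4,0.4]^N$ be the mean vector of $P_f$; its entries have variance $v=4/75$. Let $\bar y$ be the average of the $y_f$. Put $\Sigma=F^{-1}\sum_f(y_f-\bar y)(y_f-\bar y)^T$, and let $\Sigma_0$ be its off-diagonal part.

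With probability tending to one, $\|\bar y\|_\infty=o(1)$, $\|\bar y\|_2^2\le N/F$, and $\operatorname{tr}\Sigma=(v+o(1))N$. The singular value bound also gives

$$\|\Sigma_0\|\le2\|\Sigma-v\mathbf I\|\le C\sqrt{N/F}.$$

Put $\epsilon=1/20$. When $F/N$ is large enough, $\|\Sigma_0\|\le\epsilon^2/2$.

We use Krivine's sine construction [22]. Apply the sine entrywise to form $\mathbf I+\sin[2\pi\Sigma_0/(7\epsilon^2)]$. This is a correlation matrix, because the operator norm is submultiplicative for entrywise products and $\sinh(\pi/7)<1$. Let $\xi$ be $\epsilon$ times the sign vector of a centered Gaussian with this covariance. Then $\xi$ is symmetric, and the arcsine identity gives $\mathbb E\xi_j\xi_k=\frac47\Sigma_{jk}$ for $j\ne k$.

Let $\zeta=2(y_f-\bar y)$, with $f$ uniform, with probability $1/8$. Otherwise let $\zeta=\xi$. For distinct indices, the moments of $\zeta$ of orders one, two and three equal those of $y_Z-\bar y$. Let $Q$ be the mixture of product PMFs with mean vector $\bar y+\zeta\in[-1,1]^N$. Then $Q\in\mathcal Q_3(P)$.

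The entropy of a sign with mean $y$ falls short of $\log2$ by an amount between $y^2/2$ and $y^2\log2$. Therefore

$$N\log2-H(Q)\le\big(\|\bar y\|_2^2+\tfrac12\operatorname{tr}\Sigma+\epsilon^2N\big)\log2,$$

$$N\log2-H(P)\ge\tfrac12\operatorname{tr}\Sigma-\log F.$$

It follows that $\Gamma_3(P)\ge N\big(\frac{1-\log2}2v-\epsilon^2-o(1)\big)\ge N/200$. ∎

## Appendix D: Proof of Corollary 1

By Theorem 1, choose $d$ so that $\Gamma_d\le\varepsilon^2/64$ for all PMFs of rank at most $F+1$. Let $U$ be the uniform PMF and $\eta=\varepsilon^2/(128N\log I)$. Then $P_\eta=(1-\eta)P+\eta U$ has rank at most $F+1$.

Identify each alphabet with $\mathbb Z_I$. There are at most $K=(NI)^d$ nontrivial characters $e_\alpha$ that involve at most $d$ variables, and their means $m_\alpha$ determine the $d$-dimensional marginals. Estimate $m_\alpha$ by averaging over the samples that reveal its variables. By Hoeffding's inequality, polynomially many samples give $|\widehat m_\alpha-m_\alpha|\le\eta^2/K$ for all $\alpha$, with probability at least $0.99$.

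Let $\widehat Q$ maximize entropy subject to having moments $(1-\eta)\widehat m_\alpha$. The real signed measure

$$\nu=(1-\eta)\,U\sum_\alpha(\widehat m_\alpha-m_\alpha)\overline{e_\alpha}$$

has total mass zero and satisfies $|\nu|\le\eta^2U$. So $P_\eta\pm\nu/\eta$ are PMFs, and $P_\eta+\nu$ is feasible for $\widehat Q$. By concavity, $H(\widehat Q)\ge H(P_\eta+\nu)\ge(1-\eta)H(P_\eta)$.

The PMF

$$Q'=\frac{\widehat Q+\eta(P_\eta-\nu/\eta)}{1+\eta}$$

belongs to $\mathcal Q_d(P_\eta)$. By concavity again, $H(Q')\ge H(P_\eta)-2\eta N\log I$. Inequality (9) gives $\|Q'-P_\eta\|_1\le\varepsilon/2$. Hence $\|\widehat Q-P\|_1\le\varepsilon/2+4\eta\le\varepsilon$. ∎

## References

[1] N. Kargas, N. D. Sidiropoulos, and X. Fu, "Tensors, learning, and 'Kolmogorov extension' for finite-alphabet random vectors," *IEEE Trans. Signal Process.*, vol. 66, 2018.

[2] S. Ibrahim and X. Fu, "Recovering joint probability of discrete random variables from pairwise marginals," arXiv:2006.16912.

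[3] P. Flores, K. Usevich, and D. Brie, "Coupled tensor models for probability mass function estimation: Part II, Uniqueness of the model," arXiv:2509.04931.

[4] B. Lovitz and F. Petrov, "A generalization of Kruskal's theorem on tensor decomposition," arXiv:2103.15633.

[5] S. L. Gordon, E. Jahn, B. Mazaheri, Y. Rabani, and L. J. Schulman, "Identification of mixtures of discrete product distributions in near-optimal sample and time complexity," arXiv:2309.13993.

[6] S. Chen and A. Moitra, "Beyond the low-degree algorithm: Mixtures of subcubes and their applications," in *Proc. STOC*, 2019.

[7] E. T. Jaynes, "Information theory and statistical mechanics," *Phys. Rev.*, vol. 106, 1957.

[8] I. Csiszár, "I-divergence geometry of probability distributions and minimization problems," *Ann. Probab.*, vol. 3, 1975.

[9] S. Amari, "Information geometry on hierarchy of probability distributions," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

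[10] E. Schneidman, S. Still, M. J. Berry, and W. Bialek, "Network information and connected correlations," *Phys. Rev. Lett.*, vol. 91, 2003.

[11] J. H. Macke, M. Opper, and M. Bethge, "Common input explains higher-order correlations and entropy in a simple model of neural population activity," *Phys. Rev. Lett.*, vol. 106, 2011.

[12] J. E. Johndrow, A. Bhattacharya, and D. B. Dunson, "Tensor decompositions and sparse log-linear models," *Ann. Statist.*, vol. 45, 2017.

[13] V. Sharan, S. Kakade, P. Liang, and G. Valiant, "Prediction with a short memory," in *Proc. STOC*, 2018.

[14] H. Kosaki, "Relative entropy of states: A variational expression," *J. Operator Theory*, vol. 16, 1986.

[15] P. Brown, H. Fawzi, and O. Fawzi, "Device-independent lower bounds on the conditional von Neumann entropy," *Quantum*, vol. 8, 2024.

[16] F. Bach, "Sum-of-squares relaxations for information theory and variational inference," arXiv:2206.13285.

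[17] L. Birgé and P. Massart, "Minimum contrast estimators on sieves: Exponential bounds and rates of convergence," *Bernoulli*, vol. 4, 1998.

[18] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[19] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Ann. Statist.*, vol. 10, 1982.

[20] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," arXiv:1011.3027.

[21] J. Radhakrishnan, "An entropy proof of Bregman's theorem," *J. Combin. Theory Ser. A*, vol. 77, 1997.

[22] J.-L. Krivine, "Constantes de Grothendieck et fonctions de type positif sur les sphères," *Adv. Math.*, vol. 31, 1979.
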